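\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem*{loj}{Gradient inequality}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\lb}{\boldsymbol{\ell}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\lab}{\boldsymbol{\lambda}}
\newcommand{\I}{\mathcal{I}}

\title{A simple convergence proof for sequential speed planning under jerk constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof that the sequential convex algorithm of Consolini, Locatelli and Minari for jerk-limited speed planning converges to a KKT point. The result concerns the whole sequence of iterates. It assumes no constraint qualification, no bound on the multipliers, and no isolation of the KKT points. The original argument infers convergence from the fact that the steps tend to zero, which is not enough, while the general theories that could complete it rely on nonsmooth analysis. We work instead with one explicit analytic function, the Lagrangian with its multipliers written as squares. Its decrease controls the squared step length, and the step length controls its gradient. The classical \L{}ojasiewicz gradient inequality then shows that the step lengths are summable.
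\end{abstract}

\section{Introduction}

Once the path of an automated vehicle has been chosen, it remains to decide how fast to travel along it. With limits on velocity and acceleration only, the minimum-time problem is convex in the squared speed. A limit on the jerk adds non-convex constraints. Consolini, Locatelli and Minari~\cite{CLM} handle them by repeated linearization, in a method called Algorithm SCA (Sequential Convex Algorithm). Their main theorem, \cite[Theorem~1]{CLM}, states that the iterates converge to a KKT point. Our aim is a simple and complete proof of that statement.

\subsection*{Problem Statement}

The path is sampled at $n$ nodes with spacing $h>0$, and $w_i$ is the squared speed at node $i$. The vehicle starts and ends at rest. Hence $w_1=w_n=0$ are constants, and the vector of variables is $\wb=(w_i)_{i\in\I}$, with $\I=\{2,\ldots,n-1\}$. The same convention applies to every vector in $\Real^{n-2}$. The data are the acceleration limit $A>0$, the jerk limit $J>0$, and the squared speed limits $u_i>0$, $i\in\I$. We set
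\[
S_j(\wb)=w_{j-1}+w_{j+1},\qquad C=2\sqrt2\,h^2J,\qquad U=\max_{i\in\I}u_i .
\]
With this notation, Problem~2 of~\cite{CLM} reads as follows.

\begin{problem}[Discretized minimum-time speed planning]\label{prob:main}
\begin{align*}
&\min_{\wb}\ f(\wb)=\sum_{i=1}^{n-1}\frac{2h}{\sqrt{w_i}+\sqrt{w_{i+1}}}\\
&0\le w_i\le u_i, && i\in\I,\\
&\pm(w_{i+1}-w_i)\le 2hA, && i=1,\ldots,n-1,\\
&\pm\bigl(S_j(\wb)-2w_j\bigr)\sqrt{S_j(\wb)}\le C, && j\in\I.
\end{align*}
\end{problem}

We call $\Omega$ the feasible region, and we set $f=+\infty$ where a denominator vanishes. We take $n\ge4$. The trivial case $n=3$ is covered in Appendix~\ref{app}.

\subsection*{Main result}

We prove that the iterates of Algorithm SCA converge to a KKT point of Problem~\ref{prob:main} and, in addition, that the sum of the step lengths is finite (Theorem~\ref{thm:main}). The proof has three parts.

\medskip\noindent
{\bf Analysis of one iteration:} The optimality conditions of the linearized problem give an identity between two affine functions. At the origin it bounds the multipliers, and at the current point it gives a descent inequality. This is done in Section~\ref{sec:alg}.

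\medskip\noindent
{\bf Lower bound for the speed:} The objective function is singular at zero speed. A component can be small only if the sum of two components doubles, and in Section~\ref{sec:proof} we show that this happens finitely many times.

\medskip\noindent
{\bf Summation of the steps:} If the multipliers are written as squares, the gradient of the Lagrangian is at most a constant times the step length. A telescoping sum, also in Section~\ref{sec:proof}, ends the proof.

\subsection*{Comparison with existing literature}

In~\cite[Appendix~A]{CLM} (we always refer to the arXiv version of May 2021), three lemmas are used to show that the steps tend to zero. From this it is concluded that the bounded sequence of iterates has a single accumulation point. This inference is not valid, as the sequence $\sin\sqrt k$ shows. The final passage to the limit also needs a convergent subsequence of multipliers and differentiability of $f$ at the limit, and neither is established there. The proof below supplies all three points.

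Algorithm SCA is an inner approximation method in the sense of Marks and Wright~\cite{MW}. In~\cite[Theorem~2]{TD}, Tran Dinh and Diehl show for such a method that accumulation points are KKT points, provided that the objective function is strongly convex and that iterates and multipliers are bounded. They obtain convergence of the whole sequence when there are finitely many KKT points. Our descent inequality~\eqref{eq:descent} is an instance of their inequality~(17).

The closest result without a finiteness assumption is due to Bolte and Pauwels~\cite{BP}. They introduce the optimal value of the subproblem as a function of the current point, estimate its subdifferential under continuity and qualification conditions on the subproblems, and apply the nonsmooth Kurdyka--\L{}ojasiewicz inequality. In~\cite{YPL}, Yu, Pong and Lu treat a related method by applying that inequality to a potential which contains the indicator function of the approximated constraints. Both works require Lipschitz properties that fail for Problem~\ref{prob:main} at zero speed, so a result like our Lemma~\ref{lem:lower} would be needed before either approach could be used.

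A different line of work concerns global optimality, for a slightly different discretization. In~\cite{CL} a convex relaxation is proposed and conjectured to be exact, and in~\cite{CD} it is used to certify a computed solution. Neither result gives convergence of Algorithm SCA.

Several of our tools are borrowed. Bounding multipliers through a strictly feasible point is standard in convex duality. The strict feasibility of slow profiles is also exploited in~\cite[Lemma~2]{CD}. Squared multipliers are an old device for removing sign constraints (see Evtushenko~\cite{Ev}), and augmented Lagrangians are combined with \L{}ojasiewicz inequalities in, e.g.,~\cite{BST}. The final telescoping argument is \L{}ojasiewicz's, in the discrete form given by Absil, Mahony and Andrews~\cite{AMA}.

\subsection*{Statement of contribution}

The simplification lies in the choice of the function~\eqref{eq:Phi}. Its two partial gradients, which can be read off the optimality conditions, replace the value functions, subdifferential calculus and nonsmooth inequalities of~\cite{BP,YPL}. To our knowledge, this use of squared multipliers and the doubling argument of Lemma~\ref{lem:lower} are new.

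No result of~\cite{CLM} is used. Besides calculus and the existence of KKT multipliers under linear constraints, we need one classical fact about analytic functions (see~\cite[p.~92, Proposition~1]{Loj} or~\cite[Theorem~1]{Fee}; it is obvious at non-critical points). It is not elementary, and it is used only to show that there is a single accumulation point.

\begin{loj}[\L{}ojasiewicz]
Let $\Phi$ be real analytic near $\bar\zb\in\Real^N$. There exist $\kappa>0$ and $\tau\in(0,1)$ such that $|\Phi(\zb)-\Phi(\bar\zb)|^{\tau}\le\kappa\|\nabla\Phi(\zb)\|$ for all $\zb$ in a neighbourhood of $\bar\zb$.
\end{loj}

\section{The sequential algorithm and its linearized subproblem}\label{sec:alg}

Gradients are row vectors and $\|\cdot\|$ is the Euclidean norm. On the convex set where all the sums $S_j$ are positive, the constraints of Problem~\ref{prob:main} are equivalent to $\wb\ge\mathbf 0$ and $\cb(\wb)\le\mathbf 0$, where $\cb=(c_1,\ldots,c_m)$ collects the concave functions
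\[
w_i-u_i,\qquad \pm(w_{i+1}-w_i)-2hA,\qquad \pm\bigl(S_j(\wb)-2w_j\bigr)-\frac{C}{\sqrt{S_j(\wb)}} .
\]
Since $n\ge4$, this set contains the box $B=(0,U]^{n-2}$. Given a current point $\wb\in\Omega$ with all $S_j(\wb)>0$, Algorithm SCA moves to the solution of the following problem.

\begin{problem}[Linearized problem at $\wb$]\label{prob:lin}
\begin{align*}
&\min_{\xb\ge\mathbf 0}\ f(\xb)\\
&\lb(\xb):=\cb(\wb)+\nabla\cb(\wb)(\xb-\wb)\le\mathbf 0 .
\end{align*}
\end{problem}

The speed and acceleration constraints are unchanged, while the jerk constraints at node $j$ become
\begin{equation}\label{eq:jerk}
\pm\bigl(S_j(\xb)-2x_j\bigr)\le\frac{C}{2\sqrt{S_j(\wb)}}\left(3-\frac{S_j(\xb)}{S_j(\wb)}\right).
\end{equation}
Since $S_j(\wb)\le2U$, the origin satisfies all these constraints with a slack that does not depend on $\wb$:
\begin{equation}\label{eq:slack}
\lb(\mathbf 0)\le-\gamma\mathbf 1,\qquad \gamma=\min\Bigl\{\min_{i\in\I}u_i,\ 2hA,\ C/\sqrt U\Bigr\}>0 .
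\end{equation}
The first proposition collects what we need about the objective function.

\begin{prop}\label{prop:f}
Let $\sigma=hU^{-5/2}/8$. For all $\xb,\yb\in B$ and $i\in\I$,
\begin{gather}
-\nabla f(\xb)\,\xb=\frac{f(\xb)}2,\qquad -\partial_if(\xb)\ge\frac{h}{2U\sqrt{x_i}},\label{eq:grad}\\
f(\yb)\ge f(\xb)+\nabla f(\xb)(\yb-\xb)+\sigma\|\yb-\xb\|^2.\label{eq:strong}
\end{gather}
\end{prop}

\begin{proof}
The equality is Euler's identity, since $f$ is homogeneous of degree $-1/2$. Let $q_i=\sqrt{x_i}+\sqrt{x_{i+1}}$, a concave function with $q_i^2\le4U$. The inequality in~\eqref{eq:grad} follows from $-\partial_if=h\,(q_{i-1}^{-2}+q_i^{-2})/\sqrt{x_i}$. Finally,
\[
\nabla^2(1/q_i)=2q_i^{-3}\nabla q_i^\top\nabla q_i-q_i^{-2}\nabla^2q_i\succeq-\frac{\nabla^2q_i}{4U}.
\]
As $\sum_{i=1}^{n-1}q_i=2\sum_{i\in\I}\sqrt{x_i}$, we get $\nabla^2f\succeq\frac{h}{4U}\operatorname{diag}(x_i^{-3/2})\succeq2\sigma\mathbf I$, which gives~\eqref{eq:strong}.
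\end{proof}

The second proposition describes one iteration.

\begin{prop}\label{prop:step}
Problem~\ref{prob:lin} has a unique solution $\xb$. It lies in $B\cap\Omega$, and there exists $\mub\ge\mathbf 0$ such that
\begin{equation}\label{eq:kkt}
\nabla f(\xb)+\mub^\top\nabla\cb(\wb)=\mathbf 0,\qquad \mu_r\ell_r(\xb)=0,\quad r=1,\ldots,m.
\end{equation}
Moreover, $\|\mub\|_1\le f(\xb)/(2\gamma)$ and, if $\wb\in B$,
\begin{equation}\label{eq:descent}
f(\wb)\ \ge\ f(\wb)+\mub^\top\cb(\wb)\ \ge\ f(\xb)+\sigma\|\xb-\wb\|^2 .
\end{equation}
\end{prop}

\begin{proof}
The feasible region is compact and, by~\eqref{eq:slack}, contains $\varepsilon\mathbf 1$ for some $\varepsilon>0$. Since $f$ is continuous with values in $(0,+\infty]$, a minimizer $\xb$ exists and $f(\xb)<+\infty$. Along $\xb_t=(1-t)\xb+t\varepsilon\mathbf 1$, the derivative of $f$ is $\sum_{i\in\I}\partial_if(\xb_t)(\varepsilon-x_i)$. As $t\downarrow0$, the terms with $x_i>0$ stay bounded, while any term with $x_i=0$ tends to $-\infty$. Thus optimality forces $\xb\in B$. Uniqueness follows from~\eqref{eq:strong}, and $\xb\in\Omega$ because $\cb(\xb)\le\lb(\xb)\le\mathbf 0$ by concavity. The constraints are linear and the bounds $\xb\ge\mathbf 0$ are inactive, so multipliers satisfying~\eqref{eq:kkt} exist.

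By~\eqref{eq:kkt}, the affine function $\mub^\top\lb$ vanishes at $\xb$ and has gradient $-\nabla f(\xb)$. That is,
\[
\mub^\top\lb(\yb)=-\nabla f(\xb)(\yb-\xb)\qquad\text{for all }\yb .
\]
For $\yb=\mathbf 0$, together with~\eqref{eq:slack} and~\eqref{eq:grad}, this gives $\gamma\|\mub\|_1\le f(\xb)/2$. For $\yb=\wb$, together with $\lb(\wb)=\cb(\wb)\le\mathbf 0$ and~\eqref{eq:strong}, it gives~\eqref{eq:descent}.
\end{proof}

We can now state the convergence theorem. As in~\cite{CLM}, finitely many initial iterations may use another linearization, inexact solutions, or shorter steps.

\begin{thm}\label{thm:main}
Let $\{\wb^{(k)}\}\subset\Omega$ be an infinite sequence. Assume that, for some $K$ and all $k\ge K$, the point $\wb^{(k+1)}$ solves Problem~\ref{prob:lin} at $\wb^{(k)}$. Then $\sum_k\|\wb^{(k+1)}-\wb^{(k)}\|<+\infty$, and the sequence converges to a KKT point $\bar\wb\in B$ of Problem~\ref{prob:main}.
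\end{thm}

\begin{remark}
The hypothesis is that of~\cite[Theorem~1]{CLM}. Appendix~\ref{app} matches the two notations. It also covers the case where some sum $S_j(\wb^{(K)})$ vanishes, as happens at the null starting point.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

After discarding the iterates up to $\wb^{(K)}$, we may assume by Proposition~\ref{prop:step} that $K=0$ and that all iterates lie in $B$. Let $\mub^{(k)}$ be the multipliers of Problem~\ref{prob:lin} at $\wb^{(k)}$, and set
\[
\Delta_k=\|\wb^{(k+1)}-\wb^{(k)}\|,\qquad L_k=f(\wb^{(k)})+(\mub^{(k)})^\top\cb(\wb^{(k)}).
\]
Inequality~\eqref{eq:descent} reads $f(\wb^{(k)})\ge L_k\ge f(\wb^{(k+1)})+\sigma\Delta_k^2$. Therefore
\begin{equation}\label{eq:basic}
L_k-L_{k+1}\ge\sigma\Delta_k^2,\qquad \|\mub^{(k)}\|_1\le M:=\frac{f(\wb^{(0)})}{2\gamma}.
\end{equation}
The positive numbers $L_k$ thus decrease to a limit $\bar L$, and $\Delta_k\to0$. We need one lemma, which keeps the iterates away from the singularities of $f$ and $\cb$.

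\begin{lem}\label{lem:lower}
There exists $\rho>0$ such that $\wb^{(k)}\in[\rho,U]^{n-2}$ for all large $k$.
\end{lem}

\begin{proof}
Say that node $j\in\I$ \emph{doubles} at iteration $k$ if $S_j(\wb^{(k+1)})\ge2S_j(\wb^{(k)})$. In that case
\begin{equation}\label{eq:double}
0<S_j(\wb^{(k+1)})\le2S_j(\wb^{(k+1)}-\wb^{(k)})\le4\Delta_k .
\end{equation}

First, let $i\in\I$ and suppose that no neighbour $j=i\pm1$ in $\I$ doubles at iteration $k$. Write $\wb=\wb^{(k)}$ and $\xb=\wb^{(k+1)}$. If a constraint~\eqref{eq:jerk} at such a neighbour is active, then $C/(2\sqrt{S_j(\wb)})\le|S_j(\xb)-2x_j|\le2U$. So the coefficient of $x_i$ in the corresponding component of $\lb$ is
\[
\pm1+\tfrac C2S_j(\wb)^{-3/2}\le1+32U^3/C^2 .
\]
In the speed and acceleration constraints, and in the jerk constraints at all other nodes, the coefficient of $x_i$ is at most $2$. Only active constraints contribute to~\eqref{eq:kkt}, and so
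\[
\frac{h}{2U\sqrt{x_i}}\le-\partial_if(\xb)\le\bigl(2+32U^3/C^2\bigr)M .
\]
Hence there is $\rho>0$, independent of $i$ and $k$, such that
\begin{equation}\label{eq:alt}
w_i^{(k+1)}\ge\rho\quad\text{unless a neighbour of $i$ doubles at iteration $k$.}
\end{equation}

It remains to show that doubling stops. Choose $k_0$ with $\Delta_k<\rho/5$ for all $k\ge k_0$, and suppose that $j$ doubles at some iteration $k\ge k_0$. Pick $i=j\pm1$ with $2w_i^{(k+1)}\ge S_j(\wb^{(k+1)})$. This component is positive, so $i\in\I$. By~\eqref{eq:double}, $w_i^{(k+2)}\le4\Delta_k+\Delta_{k+1}<\rho$. By~\eqref{eq:alt}, a neighbour $j'$ of $i$ doubles at iteration $k+1$, and
\[
S_{j'}(\wb^{(k+2)})\ge2S_{j'}(\wb^{(k+1)})\ge2w_i^{(k+1)}\ge S_j(\wb^{(k+1)}).
\]
By induction, at every iteration $l\ge k$ some node doubles and its new sum is at least $S_j(\wb^{(k+1)})$. Then~\eqref{eq:double} gives $4\Delta_l\ge S_j(\wb^{(k+1)})>0$ for all $l\ge k$, which contradicts $\Delta_l\to0$.
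\end{proof}

Now consider the function
\begin{equation}\label{eq:Phi}
\Phi(\wb,\lab)=f(\wb)+\sum_{r=1}^m\lambda_r^2\,c_r(\wb),
\end{equation}
which is analytic on $(0,+\infty)^{n-2}\times\Real^m$. Let $\lambda_r^{(k)}=(\mu_r^{(k)})^{1/2}$ and $\zb_k=(\wb^{(k)},\lab^{(k)})$, so that $\Phi(\zb_k)=L_k$. The two conditions in~\eqref{eq:kkt} give
\begin{align*}
\nabla_{\wb}\Phi(\zb_k)&=\nabla f(\wb^{(k)})-\nabla f(\wb^{(k+1)}),\\
\partial_{\lambda_r}\Phi(\zb_k)&=2\lambda_r^{(k)}c_r(\wb^{(k)})=-2\lambda_r^{(k)}\nabla c_r(\wb^{(k)})(\wb^{(k+1)}-\wb^{(k)}).
\end{align*}
On $[\rho,U]^{n-2}$ the gradient $\nabla f$ is Lipschitz and $\nabla\cb$ is bounded. The multipliers are bounded by~\eqref{eq:basic}. So there is $\Gamma>0$ such that $\|\nabla\Phi(\zb_k)\|\le\Gamma\Delta_k$ for all large $k$.

By Lemma~\ref{lem:lower} and~\eqref{eq:basic}, the sequence $\{\zb_k\}$ is bounded and its accumulation points form a compact subset of the domain of $\Phi$, on which $\Phi=\bar L$. Cover this set by finitely many open neighbourhoods given by the gradient inequality at its points, and let $\kappa$ and $\tau$ be the largest of their constants and exponents. For all large $k$, the point $\zb_k$ lies in one of them and $e_k:=L_k-\bar L\in[0,1]$. Thus
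\[
e_k^{\tau}\le\kappa\|\nabla\Phi(\zb_k)\|\le\kappa\Gamma\Delta_k .
\]
If some $e_k$ is zero, then by~\eqref{eq:basic} all later steps are zero. Otherwise, the concavity of $t\mapsto t^{1-\tau}$ and~\eqref{eq:basic} give, for all large $k$,
\[
e_k^{1-\tau}-e_{k+1}^{1-\tau}\ \ge\ (1-\tau)\,\frac{e_k-e_{k+1}}{e_k^{\tau}}\ \ge\ \frac{(1-\tau)\sigma}{\kappa\Gamma}\,\Delta_k ,
\]
and the left-hand side telescopes. In both cases $\sum_k\Delta_k<+\infty$, so $\wb^{(k)}$ converges to some $\bar\wb\in[\rho,U]^{n-2}$.

Finally, by~\eqref{eq:basic}, a subsequence of $\{\mub^{(k)}\}$ converges to some $\bar\mub\ge\mathbf 0$. Along it, \eqref{eq:kkt} and feasibility yield
\[
\nabla f(\bar\wb)+\bar\mub^\top\nabla\cb(\bar\wb)=\mathbf 0,\qquad \cb(\bar\wb)\le\mathbf 0,\qquad \bar\mub^\top\cb(\bar\wb)=0 .
\]
Each jerk constraint of Problem~\ref{prob:main} has the form $\sqrt{S_j}\,c_r\le0$. If it is active at $\bar\wb$, its gradient there is $\sqrt{S_j(\bar\wb)}\,\nabla c_r(\bar\wb)$. Dividing the corresponding $\bar\mu_r$ by $\sqrt{S_j(\bar\wb)}$, and assigning zero multipliers to $\wb\ge\mathbf 0$, we obtain the KKT conditions of Problem~\ref{prob:main} at $\bar\wb$.\qed

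\begin{remark}
The squares in~\eqref{eq:Phi} are what makes the smooth inequality sufficient. For the ordinary Lagrangian, the derivative with respect to $\mu_r$ is $c_r(\wb^{(k)})$, which need not be small when the constraint is inactive. The factor $\lambda_r^{(k)}$ removes these terms, so the active set never has to be tracked.
\end{remark}

\appendix
\section{Relation with the original formulation}\label{app}

Put $\xb=\wb+\delta\wb$ and $s=S_j(\wb)$. After division by $2$, constraints~\eqref{eq:jerk} become
\begin{align*}
\theta_j(\delta w_{j-1}+\delta w_{j+1})-\delta w_j&\le\tfrac12\bigl(Cs^{-1/2}-(s-2w_j)\bigr), & \theta_j&=\tfrac12+\tfrac C4s^{-3/2},\\
\delta w_j-\beta_j(\delta w_{j-1}+\delta w_{j+1})&\le\tfrac12\bigl(Cs^{-1/2}+(s-2w_j)\bigr), & \beta_j&=\tfrac12-\tfrac C4s^{-3/2}.
\end{align*}
These are the constraints that \cite[Theorem~1]{CLM} prescribes from iteration $K$ onwards. In those iterations the subproblem is solved exactly and the full step is taken (see~\cite[Proposition~3, Remark~2 and Appendix~A]{CLM}), as in Theorem~\ref{thm:main}.

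If some sum $S_j(\wb^{(K)})$ is zero, the linearization at node $j$ is undefined. The rule in~\cite{CLM} is to omit it and to take a feasible step of length $\alpha\in(0,1]$ towards the solution $\xb$ of the remaining problem. Omitting constraints does not affect the proof that $\xb\in B$ in Proposition~\ref{prop:step}. Hence $\wb^{(K+1)}=(1-\alpha)\wb^{(K)}+\alpha\xb\in B\cap\Omega$. By the same proposition no sum vanishes afterwards, and Theorem~\ref{thm:main} applies with $K+1$ in place of $K$.

If $n=3$, then $S_2$ is identically zero, so the jerk constraints hold strictly and are always omitted. The subproblem is then Problem~\ref{prob:main} itself, and one iteration reaches the KKT point $w_2=\min\{u_2,2hA\}$, where the sequence stays.

\end{document}
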